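# ONE-ARMED BANDIT PROBLEMS WITH COVARIATES AND AN UNKNOWN RESPONSE FUNCTION

Claude

*Autonomous unpublished manuscript*

Sarkar showed that a suitable covariate makes the myopic rule asymptotically optimal when the new treatment has one unknown real parameter. We let that parameter be an unknown function of further covariates. The myopic rule remains asymptotically optimal for every nonatomic prior on a compact class of functions, however fast the regret grows. Its total loss relative to the Bayes rule stays bounded if an entropy integral converges, and this condition is sharp. For functions of smoothness $s$ in $d$ variables the dividing line is $s=d/2$.

*Key words and phrases.* Sequential allocation, myopic policy, nonparametric prior, mutual information, $\varepsilon$-entropy.

## 1. Introduction.

**1.1. *Statement of the problem.*** Patients are assigned one at a time to a standard treatment or a new one, and rewards are discounted by a factor $\alpha\in(0,1)$. Put $N=1/(1-\alpha)$. The myopic rule gives each patient the treatment that currently looks better for his or her covariate. For a one-parameter exponential family, Sarkar (1991) computed the regrets of the myopic and the optimal rule, and found both asymptotic to the same multiple of $\ln N$.

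Sarkar formulates the problem for a parameter in any Polish space, but the comparison of the two rules rests on the asymptotic normality of a one-dimensional posterior. We ask whether the agreement survives when the parameter is infinite dimensional, so that the regret may grow like a power of $N$ and have no usable expansion. We also ask what determines the *difference* between the two regrets. In the covariate columns of Sarkar's Table 1 this difference never exceeds $0.02$.

**1.2. *Rationale for the model.*** We take the covariate to be a pair $(W,Z)$. The score $W$ acts in a known way; it might measure the prognosis under the standard treatment. The parameter of the new treatment is an unknown function $\theta(Z)$ of the remaining characteristics. When $\theta$ is rough, each response is informative about few future patients and learning is slow. One might then expect the interest of the present patient to conflict seriously with that of later ones. The difference of the two regrets measures this conflict.

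**1.3. *Summary of results.*** For every prior, the regret of the myopic rule has the order of the discounted sum of the *second* moments of its estimation errors. Its excess over the optimal regret is at most a multiple of the corresponding sum of *fourth* moments (Theorem 1).

It follows that the myopic rule is asymptotically optimal for every nonatomic prior whose $\varepsilon$-entropy $H(\varepsilon)$ is finite for all $\varepsilon>0$. The excess is bounded if $\int_0^\infty\varepsilon H(\varepsilon)\,d\varepsilon<\infty$ (Theorem 2). Under an ancillarity condition we also prove a lower bound (Theorem 3). It gives the exact order of the excess for priors of smoothness $s$, and it shows that neither entropy condition can be dispensed with (Theorem 4).

The upper bound is proved without evaluating either regret. We run the myopic rule and a competitor on the same patients, and compare both with an observer who sees the responses obtained by either. Section 2 sets up the problem and Section 3 states the results. Section 4 collects the tools, and Section 5 contains the proofs of the theorems.

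**1.4. *Summary of references.*** The problem is due to Woodroofe (1979, 1982), and Goldenshluger and Zeevi (2009) studied its minimax version. Nonparametric responses were treated by Yang and Zhu (2002), Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu, Kallus and Mao (2022). Their rules experiment deliberately, and their results concern consistency and minimax rates.

Kannan, Morgenstern, Roth, Waggoner and Wu (2018) and Bastani, Bayati and Khosravi (2021) bounded the regret of myopic rules in linear models with diverse covariates. Slivkins, Xu and Zuo (2025) characterized when this regret is sublinear in structured models.

Two works compare a myopic rule with the Bayes rule, and after Sarkar's they are the closest to ours. Raghavan, Slivkins, Vaughan and Wu (2023) showed that a batched myopic rule is optimal up to polylogarithmic factors in smoothed linear models, by simulating the competitor's data from the myopic data. Singhvi, Zou and Bhattacharjee (2026) proved first-order optimality in an isotropic Gaussian linear model whose dimension is proportional to the horizon. Those models have several unknown arms and are not special cases of ours. We know of no earlier result giving the limiting ratio 1, or the order of the difference, for a nonparametric prior.

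Several tools are borrowed. The identification of cumulative prediction risk with mutual information, and its control by entropy, are as in Haussler and Opper (1997) and Yang and Barron (1999). Weighing reward against information one step at a time is the method of Russo and Van Roy (2016); see also Foster, Kakade, Qian and Rakhlin (2021). There the benchmark knows the parameter, whereas here it is another policy.

## 2. Mathematical formulation.

**2.1. *The model.*** Let $\mathscr Z$ and $\Theta$ be Polish spaces, let $T$ be a compact interval of length $L>0$, and let $(\theta,z)\mapsto\theta(z)\in T$ be a Borel map. The parameter $\theta$ has prior $\pi$. The covariate is $X=(W,Z)$, where $W$ is real with law $F$, $Z\in\mathscr Z$ has law $Q$, and $W,Z,\theta$ are independent.

As usual, the known conditional mean of the standard reward is subtracted, so that the standard treatment pays 0. The new treatment pays $Y$, whose law given $(X,\theta)$ is $G_{W,\theta(Z)}$. For each $w$, $\{G_{w,t}:t\in T\}$ is a known dominated family, with densities jointly measurable in all arguments. The mean of $G_{w,t}$ is $\mu(w,t)$, and $\mu_{ij}=\partial^{i+j}\mu/\partial w^i\partial t^j$. Given $\theta$, the pairs $(X_k,Y_k)$ are independent copies of $(X,Y)$. The one-parameter problem is the case in which $\mathscr Z$ is a point.

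**2.2. *Policies and their worth.*** A policy is a sequence of indicators $\delta_k$, each a measurable function of $X_k$ and of the data generating
$$\mathscr F^\delta_{k-1}=\sigma(X_i,\delta_i,\delta_iY_i:i<k).$$
Its worth and regret are
$$U_\alpha(\delta,\pi)=E\sum_{k\ge1}\alpha^{k-1}\delta_kY_k,\qquad R_\alpha(\delta,\pi)=N\bar\nu(\pi)-U_\alpha(\delta,\pi),$$
where $\bar\nu(\pi)=E[\mu(W,\theta(Z))^+]$. Write $U_\alpha(\pi)=\sup_\delta U_\alpha(\delta,\pi)$ and $R_\alpha(\pi)=\inf_\delta R_\alpha(\delta,\pi)$.

Let $\bar\mu(x,\pi)=\int\mu(w,\theta(z))\,d\pi(\theta)$ for $x=(w,z)$. The myopic rule is
$$\delta^0_k=1\{\bar\mu(X_k,\pi_{k-1})>0\},$$
where $\pi_0=\pi$ and $\pi_k$ is the posterior given $\mathscr F_k:=\mathscr F_k^{\delta^0}$. Our object is the *excess regret*
$$\Delta_\alpha(\pi)=R_\alpha(\delta^0,\pi)-R_\alpha(\pi)=U_\alpha(\pi)-U_\alpha(\delta^0,\pi).$$

**2.3. *Estimation errors and entropy.*** Put $\theta_k=\theta(Z_k)$. The estimation error and the expected regret of the myopic rule at patient $k$ are
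$$e_k=\theta_k-E[\theta_k\mid\mathscr F_{k-1},Z_k],\qquad r_k=\bar\nu(\pi)-E[\delta_k^0Y_k].$$
Thus $R_\alpha(\delta^0,\pi)=\sum_k\alpha^{k-1}r_k$.

For $\varepsilon>0$, consider the integer-valued Borel functions $\xi=\xi(\theta)$ for which there are Borel functions $h_j$ with
$$|\theta(Z)-h_\xi(Z)|\le\varepsilon\quad\text{a.s.}\tag{1}$$
Let $H(\varepsilon)\in[0,\infty]$ be the infimum of their Shannon entropies. This is a version of the $\varepsilon$-entropy of Posner, Rodemich and Rumsey (1967). It is nonincreasing and vanishes for $\varepsilon\ge L/2$.

If $\pi$ is carried by $M$ balls of radius $\varepsilon$ in the supremum norm, then $H(\varepsilon)\le\ln M$. In particular, $H$ is finite for every prior on a class that is compact in this norm.

**2.4. *The optimality equation.*** Let $\pi^*$ be the posterior given $(X,Y)$, and let
$$\rho_\alpha(x,\pi)=E[U_\alpha(\pi^*)\mid X=x]-U_\alpha(\pi).$$
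This is nonnegative, because an observation may be ignored. The dynamic programming equation [Sarkar (1991), Section 2.4] can be written
$$U_\alpha(\pi)=\alpha U_\alpha(\pi)+E\big[\{\bar\mu(X,\pi)+\alpha\rho_\alpha(X,\pi)\}^+\big].\tag{2}$$
Under Condition 1 below, backward induction converges uniformly in $\pi$. Since there are only two actions, $U_\alpha$ is Borel, (2) holds for all priors, and an optimal policy exists.

## 3. Model with an unknown response function.

**3.1. *Assumptions.*** We suppose that there are constants $0<a\le1\le A$ and an interval $J=[w_-,w_+]$ with the following properties.

CONDITION 1. For all $t$, $\mu(w,t)\le-a$ if $w\le w_-$ and $\mu(w,t)\ge a$ if $w\ge w_+$. Also, $\int|y|\,dG_{w,t}$ is bounded by an $F$-integrable function of $w$.

CONDITION 2. On $J\times T$ the function $\mu$ is twice continuously differentiable, and
$$a\le\mu_{10}\le A,\qquad a\le|\mu_{01}|\le A,\qquad|\mu_{02}|\le A,\qquad\int y^2\,dG_{w,t}\le A.$$

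CONDITION 3. On $J$, $F$ has a density $f$ with $a\le f\le A$.

CONDITION 4. The Kullback–Leibler divergence satisfies $\mathrm{KL}(G_{w,t},G_{w,t'})\le\kappa(w)(t-t')^2$, where $\kappa\le A$ on $J$ and $\int\kappa^2\,dF\le A$.

The last condition is used only for lower bounds.

CONDITION 5. There is a measurable $V(w,y)$, one-to-one in $y$, whose law under $G_{w,t}$ does not depend on $w$.

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $a,A,L$, and $u\asymp v$ means $cv\le u\le Cv$. In particular, the constants do not depend on $\alpha$, $\pi$, $\mathscr Z$ or $Q$.

REMARK 3.1. Condition 1 plays the part of Sarkar's Condition 5b: some patients receive the new treatment whatever the posterior. In an exponential family with cumulant function $\psi$, one may take $\kappa=\frac12\sup_t\psi_{02}$. Square integrability of $\kappa$ is then Sarkar's Condition 5e. Our Conditions 1–3 require more uniformity than Sarkar's do, but we need no exponential family and assume nothing about the prior. Condition 5 is in the spirit of the strong ancillarity of Woodroofe (1982).

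REMARK 3.2. Every estimate in $w$ below is made for a fixed $z$. Hence Theorems 1–3 also hold if $F$, $G$ and $J$ depend measurably on $z$, provided $a$ and $A$ do not.

**3.2. *Examples.***

EXAMPLE 1. Conditions 1–5 hold in each of the following cases.

- (a) Woodroofe's model with normal errors: $G_{w,t}$ is normal with mean $w-t$ and variance 1, and $F$ has a positive continuous density and a finite mean.
- (b) Sarkar's Example 1: $G_{w,t}$ is normal with mean $wt-1$ and variance $w^2$, $T\subset(0,\infty)$, and $F$ is exponential.
- (c) The Bernoulli model: $W$ is the failure probability under the standard treatment and is uniform on $[0,1]$. The new treatment succeeds with probability $t\in T\subset(0,1)$, so $\mu(w,t)=w+t-1$.

For $V$ take $y-w$, $(y+1)/w$ and $y-w+1$, respectively.

EXAMPLE 2. Let $Q$ be uniform on $[0,1]^d$, let $s>0$, and let $t_0$ be the midpoint of $T$. Let $\varphi\not\equiv0$ be infinitely differentiable with support in $(0,1)^d$ and $|\varphi|\le1$. With independent fair signs $S_{jl}$ and $\eta=L(1-2^{-s})/2$, put
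$$\theta(z)=t_0+\eta\sum_{j\ge0}2^{-js}\sum_{l\in\{0,\dots,2^j-1\}^d}S_{jl}\,\varphi(2^jz-l).$$
For noninteger $s$ these functions lie in a Hölder ball of order $s$. We show in the Appendix that, with $p=d/s$ and some $B<\infty$,
$$H(\varepsilon)\le B\varepsilon^{-p}\quad(\varepsilon>0),\qquad Ee_k^2\ge B^{-1}k^{-2/(p+2)}\quad(k\ge1).\tag{3}$$

**3.3. *Results.***

THEOREM 1. *Under Conditions 1–4, for every $\pi$ and $\alpha$,*
$$R_\alpha(\pi)\asymp R_\alpha(\delta^0,\pi)\asymp\sum_{k\ge1}\alpha^{k-1}Ee_k^2\tag{4}$$
*and*
$$\Delta_\alpha(\pi)\le C\sum_{k\ge1}\alpha^{k-1}Ee_k^4.\tag{5}$$

THEOREM 2. *Under Conditions 1–4, for every $\pi$, $\alpha$ and $\varepsilon>0$,*
$$R_\alpha(\delta^0,\pi)\le C\{N\varepsilon^2+H(\varepsilon)\},\tag{6}$$
$$\Delta_\alpha(\pi)\le C\Big\{\varepsilon^2R_\alpha(\delta^0,\pi)+\int_\varepsilon^\infty uH(u)\,du\Big\}.\tag{7}$$
*Moreover:*

(i) *If $H(\varepsilon)<\infty$ for all $\varepsilon>0$ and the law of $\theta(\cdot)$ in $L^2(Q)$ has no atoms, then*
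$$R_\alpha(\pi)\to\infty\quad\text{and}\quad R_\alpha(\delta^0,\pi)/R_\alpha(\pi)\to1\qquad\text{as }\alpha\to1.$$

(ii) $\displaystyle\sup_\alpha\Delta_\alpha(\pi)\le C\int_0^\infty uH(u)\,du.$

THEOREM 3. *Under Conditions 1–5, for every $\pi$ and $\alpha$,*
$$\Delta_\alpha(\pi)\ge c\sum_{k\ge1}\alpha^{k-1}\Big[\Big(r_k-\frac{C}{N}R_\alpha(\delta^0,\pi)\Big)^+\Big]^2.\tag{8}$$

COROLLARY T3.1. *Suppose that Conditions 1–5 and (3) hold for some $p>0$. Then, as $\alpha\to1$, $R_\alpha(\pi)\sim R_\alpha(\delta^0,\pi)\asymp N^{p/(p+2)}$ and*
$$\Delta_\alpha(\pi)\asymp\begin{cases}1,&p<2,\\ \ln N,&p=2,\\ N^{(p-2)/(p+2)},&p>2.\end{cases}$$
*Here the constants may also depend on $B$ and $p$. The upper bounds need only Conditions 1–4 and the first half of (3).*

THEOREM 4. *Fix any $F$ and $G$ satisfying Conditions 1–5.*

(i) *Let $h:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^1uh(u)\,du=\infty$. There are $Q$ and $\pi$ for which $H\le h$ and $\Delta_\alpha(\pi)\to\infty$ as $\alpha\to1$.*

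(ii) *There are $Q$ and $\pi$ for which the law of $\theta(\cdot)$ in $L^2(Q)$ has no atoms and*
$$\liminf_{\alpha\to1}R_\alpha(\delta^0,\pi)/R_\alpha(\pi)>1.$$

**3.4. *Comments.*** When $\mathscr Z$ is a point, $H(\varepsilon)\le\ln(1+L/\varepsilon)$. Theorem 2 then gives Sarkar's conclusion of asymptotic optimality without a prior density. It also bounds the difference of the regrets by one constant for all priors and all discount factors.

In general, (5) says that myopia has a bounded cost once $\theta$ is learned slightly faster than $k^{-1/4}$. The parametric rate $k^{-1/2}$ is not needed. The rule itself uses none of $F$, $Q$ and $\alpha$.

Two restrictions should be noted. The unknown function does not depend on $W$, so that what is learned from patients with high scores carries over to those with low scores. Also, we determine the order of $\Delta_\alpha$ but not its leading constant.

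**3.5. *Illustration.*** A Hölder ball of order $s$ on $[0,1]^d$ can be covered by $\exp\{O(\varepsilon^{-d/s})\}$ uniform balls of radius $\varepsilon$ [Kolmogorov and Tikhomirov (1959)]. The entries of Table 1 are therefore upper bounds for every prior on such a ball. Under Condition 5 they are exact for Example 2.

TABLE 1. *Orders of growth for smoothness $s$ in $d$ variables*

| Smoothness | Regret of either rule | Excess regret $\Delta_\alpha$ |
|---|---|---|
| $s>d/2$ | $N^{d/(d+2s)}$ | $1$ |
| $s=d/2$ | $N^{1/2}$ | $\ln N$ |
| $s<d/2$ | $N^{d/(d+2s)}$ | $N^{(d-2s)/(d+2s)}$ |

For instance, take $d=1$ and $s=3/4$ in Example 2. The myopic rule has regret of order $N^{2/5}$, yet no policy improves on it by more than a constant.

## 4. Preliminary lemmas and propositions.

Conditions 1–4 are assumed from now on.

**4.1. *Preliminaries.*** For a probability measure $P$ on $T$, let $\zeta_P$ and $v_P$ be its mean and variance. Put
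$$m_P(w)=\int\mu(w,t)\,dP(t),\qquad G_{w,P}=\int G_{w,t}\,dP(t),$$
$$r(P)=\iint\mu^+\,dP\,dF-\int m_P^+\,dF.$$
On $J$ the slope of $m_P$ lies in $[a,A]$. By Condition 1, $m_P$ has a unique zero $\tau_P\in J$. Moreover $\tau_P\ge w_-+a/A$, and $m_P(w)>0$ exactly when $w>\tau_P$.

Let $J^+=[w_+-a/(2A),\,w_+]\subset J$. Then $\mu\ge a/2$ on $J^+\times T$ and $F(J^+)\ge a^2/(2A)$. In particular, $\delta_k^0=1$ whenever $W_k\in J^+$.

PROPOSITION 1. *For all $P$, $P'$ and $w\in J$:*

(i) $\int|\mu(w,t)-m_P(w)|^q\,dP\asymp\int|t-\zeta_P|^q\,dP$ *for $q=2,4$;*

(ii) $r(P)\asymp v_P$;

(iii) $\{m_{P'}(w)-m_P(w)\}^2\le4A\,\mathrm{KL}(G_{w,P'},G_{w,P})$.

PROOF. If $u'$ is an independent copy of a bounded random variable $u$, then
$$E|u-Eu|^q\le E|u-u'|^q\le2^qE|u-Eu|^q.$$
Since $a|t-t'|\le|\mu(w,t)-\mu(w,t')|\le A|t-t'|$, this gives (i).

Let $\tau_t$ be the zero of $\mu(\cdot,t)$. The function $\mu(w,t)^+-\mu(w,t)1\{w>\tau_P\}$ equals $|\mu(w,t)|$ between $\tau_t$ and $\tau_P$, and vanishes elsewhere. Hence
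$$r(P)\asymp\int(\tau_t-\tau_P)^2\,dP\asymp\int\mu(\tau_P,t)^2\,dP.$$
Now (ii) follows from (i) at $w=\tau_P$.

For (iii), let $g,g'$ be the densities of the two mixtures. By the Cauchy–Schwarz inequality,
$$\Big\{\int y(g'-g)\Big\}^2\le\int y^2(\sqrt{g'}+\sqrt g)^2\int(\sqrt{g'}-\sqrt g)^2.$$
The first factor is at most $4A$, and the second is at most the divergence. □

Let $P_k$ be the conditional law of $\theta_k$ given $\mathscr F_{k-1}$ and $Z_k$, and abbreviate $m_k=m_{P_k}$, $v_k=v_{P_k}$. The score $W_k$ is independent of $\theta$, $Z_k$ and all earlier variables. Conditioning further on $W_k$ therefore changes neither $P_k$ nor the similar laws introduced below. Define
$$\tilde e_k=\{\mu(W_k,\theta_k)-m_k(W_k)\}\,1\{W_k\in J^+\}.$$
Proposition 1(i) gives
$$E\tilde e_k^{\,q}\asymp Ee_k^q,\qquad q=2,4.\tag{9}$$

**4.2. *Pooling the data of two policies.*** Run an arbitrary policy $\delta$ and the myopic rule on the same sequence $(X_k,Y_k)$, each using only its own data. Let $\gamma_k=\max(\delta_k,\delta_k^0)$. By induction, $\gamma$ is a policy and $\mathscr G_k:=\mathscr F_k^\gamma$ contains both $\mathscr F_k^\delta$ and $\mathscr F_k$.

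Let $P_k'$ be the conditional law of $\theta_k$ given $\mathscr G_{k-1}$ and $Z_k$. Define $m_k'$ and $v_k'$ accordingly, and put
$$K_k=\mathrm{KL}(G_{W_k,P_k'},G_{W_k,P_k}).$$
The next proposition bounds the predictive advantage of the pooled data by the information in the responses that the myopic rule did not see.

PROPOSITION 2. *For every policy $\delta$,*
$$\sum_k\alpha^{k-1}E[\delta_k^0K_k]\le\sum_k\alpha^{k-1}E[\delta_k(1-\delta_k^0)\kappa(W_k)v_k'].$$

PROOF. Let $i(w,P)=\int\mathrm{KL}(G_{w,t},G_{w,P})\,dP(t)$. For any law $M$, splitting the logarithm gives
$$\int\mathrm{KL}(G_{w,t},M)\,dP(t)=i(w,P)+\mathrm{KL}(G_{w,P},M).\tag{10}$$
Taking $M=G_{w,\zeta_P}$ and using Condition 4, we get
$$i(w,P)\le\kappa(w)v_P.\tag{11}$$

Apply Lemma P2.1 below, with $\xi=\theta$, to both $\gamma$ and $\delta^0$. In each case condition the $k$th term on $(\mathscr G_{k-1},X_k)$, and in the second case use (10). With $I$ denoting mutual information, the results are
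$$I(\theta;\mathscr G_n)=\sum_{k\le n}E[\gamma_k\,i(W_k,P_k')],$$
$$I(\theta;\mathscr F_n)=\sum_{k\le n}E[\delta_k^0\{i(W_k,P_k')+K_k\}].$$
The first is finite by (11), and it is at least the second because $\mathscr F_n\subset\mathscr G_n$. Since $\gamma_k-\delta_k^0=\delta_k(1-\delta^0_k)$, subtraction and (11) give
$$\sum_{k\le n}E[\delta_k^0K_k]\le\sum_{k\le n}E[\delta_k(1-\delta_k^0)\kappa(W_k)v_k'].$$
Multiply by $(1-\alpha)\alpha^{n-1}$ and sum over $n$. □

LEMMA P2.1. *Let $\gamma$ be any policy and $\xi$ a Borel function of $\theta$. Let $P_k^\gamma$ be the conditional law of $\theta_k$ given $(\mathscr F^\gamma_{k-1},Z_k)$, and $P_k^{\gamma,\xi}$ the conditional law given $\xi$ as well. Then*
$$I(\xi;\mathscr F_n^\gamma)=\sum_{k\le n}E\big[\gamma_k\,\mathrm{KL}(G_{W_k,P_k^{\gamma,\xi}},G_{W_k,P_k^\gamma})\big].$$

PROOF. Use the chain rule for mutual information. The covariate $X_k$ is independent of $(\xi,\mathscr F_{k-1}^\gamma)$, and $\gamma_k$ is determined by $X_k$ and $\mathscr F_{k-1}^\gamma$, so neither contributes. The remaining term is $I(\xi;\gamma_kY_k\mid\mathscr F^\gamma_{k-1},X_k)$, which is the $k$th summand. □

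**4.3. *Large errors and entropy.***

PROPOSITION 3. *For every $\varepsilon>0$,*
$$\sum_{k\ge1}E\big[\tilde e_k^2\,;\,|\tilde e_k|>4A\varepsilon\big]\le16A\,H(\varepsilon).$$

PROOF. Let $\xi$ satisfy (1), and let $P_k^\xi$ be the conditional law of $\theta_k$ given $(\mathscr F_{k-1},Z_k,\xi)$. Put
$$b_k=\{m_{P_k^\xi}(W_k)-m_k(W_k)\}\,1\{W_k\in J^+\}.$$
Since $\delta_k^0=1$ when $W_k\in J^+$, Proposition 1(iii) and Lemma P2.1 give $\sum_{k\le n}Eb_k^2\le4A\,I(\xi;\mathscr F_n)$. This is at most $4A$ times the entropy of $\xi$.

Almost surely, $P_k^\xi$ is carried by an interval of length $2\varepsilon$ that contains $\theta_k$. Hence $|\tilde e_k-b_k|\le2A\varepsilon$, and so $\tilde e_k^2\le4b_k^2$ when $|\tilde e_k|>4A\varepsilon$. Sum over $k$ and take the infimum over $\xi$. □

## 5. Proof of the theorems.

**5.1. *Proof of Theorem 1.*** By Proposition 1(ii),
$$r_k=Er(P_k)\asymp Ev_k=Ee_k^2.\tag{12}$$
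This is the second relation in (4).

Fix a policy $\delta$ and use the notation of Section 4.2. Both $\delta_k$ and $\delta_k^0$ are determined by $(\mathscr G_{k-1},X_k)$, and $E[Y_k\mid\mathscr G_{k-1},X_k]=m_k'(W_k)$. In particular, $E[\delta_kY_k]\le E[m_k'(W_k)^+]$, so
$$R_\alpha(\delta,\pi)\ge\sum_k\alpha^{k-1}Er(P_k')\ge c\sum_k\alpha^{k-1}Ev_k'.$$
Adding and subtracting $m_k'(W_k)$ in $\tilde e_k$, and using Proposition 1(i) and (iii), we find
$$E\tilde e_k^2\le CEv_k'+8A\,E[\delta_k^0K_k].$$
By (9), (12) and Proposition 2, it follows that
$$R_\alpha(\delta^0,\pi)\le C\sum_k\alpha^{k-1}Ev_k'\le CR_\alpha(\delta,\pi).$$
This completes the proof of (4).

For (5), start from
$$U_\alpha(\delta,\pi)-U_\alpha(\delta^0,\pi)=\sum_k\alpha^{k-1}E[(\delta_k-\delta_k^0)m_k'(W_k)].$$
By Proposition 2, for any $\lambda>0$ this is at most
$$\sum_k\alpha^{k-1}E\big[(\delta_k-\delta_k^0)m_k'(W_k)+\lambda\delta_k(1-\delta_k^0)\kappa(W_k)v_k'-\lambda\delta_k^0K_k\big].$$
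Take $\lambda$ from Lemma T1.1 below, and apply that lemma conditionally on $(\mathscr G_{k-1},Z_k)$. The $k$th expectation is then at most $CE[v_k^2+(v_k')^2]$. Finally,
$$v_k=E[e_k^2\mid\mathscr F_{k-1},Z_k],\qquad v_k'\le E[e_k^2\mid\mathscr G_{k-1},Z_k],$$
so $E[v_k^2+(v_k')^2]\le2Ee_k^4$ by Jensen's inequality. The resulting bound does not involve $\delta$, and (5) follows. □

LEMMA T1.1. *There is a $\lambda>0$, depending only on $a$ and $A$, with the following property. Let $P,P'$ be laws on $T$, let $\chi(w)$ be any measurable indicator, and let $\chi^0(w)=1\{w>\tau_P\}$. Then*
$$\int\big[(\chi-\chi^0)m_{P'}+\lambda\chi(1-\chi^0)\kappa v_{P'}-\lambda\chi^0\,\mathrm{KL}(G_{w,P'},G_{w,P})\big]\,dF\le C(v_P^2+v_{P'}^2).$$

PROOF. Write $v=v_P$, $v'=v_{P'}$, $\tau=\tau_P$ and $D=\sup_J|m_P-m_{P'}|$. The sum of the first two terms of the integrand is at most
$$\begin{cases}0,&w>w_+,\\ \{D-a(w-\tau)\}^+,&\tau<w\le w_+,\\ \{D+\lambda Av'-a(\tau-w)\}^+,&w_-\le w\le\tau,\\ \{\lambda\kappa(w)v'-a\}^+,&w<w_-.\end{cases}$$
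Use $f\le A$ on $J$, and use $(x-a)^+\le x^2/(4a)$ in the last case. The integral of these two terms is then at most
$$\frac{AD^2}{2a}+\frac{A(D+\lambda Av')^2}{2a}+\frac{A(\lambda v')^2}{4a}\le\frac{2A}{a}D^2+\frac{2A^3}{a}(\lambda v')^2.\tag{13}$$

By Taylor's theorem, $|m_P(w)-\mu(w,\zeta_P)|\le Av/2$ on $J$, and similarly for $P'$. Hence
$$D\le A|\zeta_P-\zeta_{P'}|+A(v+v')/2,$$
while for each $w\in J^+$,
$$a|\zeta_P-\zeta_{P'}|\le|m_P(w)-m_{P'}(w)|+A(v+v')/2.$$
Combine these inequalities, square, and average over $J^+$ with respect to $F$. Since $\chi^0=1$ on $J^+$, Proposition 1(iii) yields
$$D^2\le C_1\Big\{\int\chi^0\,\mathrm{KL}(G_{w,P'},G_{w,P})\,dF+v^2+(v')^2\Big\},$$
where $C_1$ depends only on $a$ and $A$. Substitute this in (13) and choose $\lambda=2AC_1/a$. The divergence terms cancel, and the lemma follows. □

**5.2. *Proof of Theorem 2.*** Split $E\tilde e_k^2$ according to whether $|\tilde e_k|>4A\varepsilon$. Then (6) follows from (4), (9) and Proposition 3. Next,
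$$\tilde e_k^4\le16A^2\varepsilon^2\tilde e_k^2+32A^2\int_\varepsilon^\infty u\,\tilde e_k^2\,1\{|\tilde e_k|>4Au\}\,du.$$
Take expectations, multiply by $\alpha^{k-1}$ and sum. By (4), (5), (9) and Proposition 3, this gives (7). Letting $\varepsilon\to0$ with $\alpha$ fixed gives (ii).

For (i) we first show that $\sum_kr_k=\infty$. Suppose not. Let $\hat\theta_k(z)=\int\theta(z)\,d\pi_{k-1}(\theta)$. By (12),
$$E\|\theta-\hat\theta_k\|_{L^2(Q)}^2=Ee_k^2\to0.$$
Thus $\theta(\cdot)$, as an element of $L^2(Q)$, is measurable with respect to $\bigvee_n\mathscr F_n$ up to null sets.

Its law has no atoms, so for any $M$ we may partition $L^2(Q)$ into $M$ Borel sets of equal probability. Let $\xi$ be the index of the set containing $\theta(\cdot)$. By martingale convergence, $I(\xi;\mathscr F_n)\to\ln M$. On the other hand, Lemma P2.1, (11) and (12) give
$$I(\xi;\mathscr F_n)\le I(\theta;\mathscr F_n)\le\sum_{k\le n}E[\kappa(W_k)v_k]\le C\sum_kr_k.$$
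This is a contradiction for large $M$.

Hence $R_\alpha(\delta^0,\pi)\to\infty$ by monotone convergence. The integral in (7) is at most $L^2H(\varepsilon)<\infty$, so
$$\limsup_{\alpha\to1}\Delta_\alpha(\pi)/R_\alpha(\delta^0,\pi)\le C\varepsilon^2.$$
Since $\varepsilon$ is arbitrary, (i) follows. □

**5.3. *Proof of Theorem 3.*** By Condition 5, observing $Y$ at $x=(w,z)$ is equivalent to observing $V$, whose law depends only on $\theta(z)$. Thus $b(z):=\alpha\rho_\alpha(x,\pi)\ge0$ does not depend on $w$. Write $\bar\mu=\bar\mu(X,\pi)$, and define for every prior
$$\ell(\pi)=E[(\bar\mu+b(Z))^+;\ \bar\mu\le0],\qquad\bar r(\pi)=\bar\nu(\pi)-E\bar\mu^+.$$
Since $\alpha EU_\alpha(\pi_1)=\alpha U_\alpha(\pi)+E[b(Z);\bar\mu>0]$, equation (2) becomes
$$U_\alpha(\pi)=E\bar\mu^++\alpha EU_\alpha(\pi_1)+\ell(\pi).$$
The worth of the myopic rule satisfies the same equation without the last term. Therefore $\Delta_\alpha(\pi)=\ell(\pi)+\alpha E\Delta_\alpha(\pi_1)$. Iterating, and using $\Delta_\alpha\ge0$, we get
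$$\Delta_\alpha(\pi)\ge\sum_k\alpha^{k-1}E\ell(\pi_{k-1}).\tag{14}$$

The sequence $Ee_k^2=\int E\operatorname{Var}(\theta(z)\mid\mathscr F_{k-1})\,dQ(z)$ is nonincreasing. So (12) gives
$$ER_\alpha(\delta^0,\pi_{k-1})=\sum_{j\ge1}\alpha^{j-1}r_{k+j-1}\le CR_\alpha(\delta^0,\pi).$$
Also $E\bar r(\pi_{k-1})=r_k$. Now (8) follows from (14), Lemma T3.1 below and Jensen's inequality. □

LEMMA T3.1. *Under Conditions 1–5, for every prior,*
$$\ell(\pi)\ge c\big[\{\bar r(\pi)-R_\alpha(\delta^0,\pi)/N\}^+\big]^2.$$

PROOF. Put $\Gamma=\bar r(\pi)-R_\alpha(\pi)/N$. By (2),
$$\Gamma=(1-\alpha)U_\alpha(\pi)-E\bar\mu^+=E[(\bar\mu+b(Z))^+-\bar\mu^+].$$
Hence $0\le\Gamma\le Eb(Z)$. Also $\Gamma\le\bar r(\pi)\le C$ by Proposition 1(ii).

Fix $z$, write $b=b(z)$, and let $P$ be the law of $\theta(z)$. The interval of length $\min(b,a)/(2A)$ with right endpoint $\tau_P$ lies in $J$. On it we have $m_P\le0$ and $m_P+b\ge b/2$. Therefore
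$$\int_{m_P\le0}(m_P+b)^+\,dF\ge\frac{ab\min(b,a)}{4A}\ge c\,\frac{b^2}{1+b}.$$
The function $b^2/(1+b)$ is convex and increasing on $[0,\infty)$. Integrating over $z$ and applying Jensen's inequality, we obtain
$$\ell(\pi)\ge c\,\Gamma^2/(1+\Gamma)\ge c\,\Gamma^2.$$
Since $R_\alpha(\pi)\le R_\alpha(\delta^0,\pi)$, the lemma follows. □

PROOF OF COROLLARY T3.1. The upper bounds follow from (6) and (7) with $\varepsilon=N^{-1/(p+2)}$, since $H$ vanishes beyond $L/2$.

By (3) and (12), $r_k\ge ck^{-2/(p+2)}$. Also $\alpha^{k-1}\ge1/2$ for $k\le N/2$. This gives the lower bound on $R_\alpha(\delta^0,\pi)$, and hence $\Delta_\alpha(\pi)=o(R_\alpha(\delta^0,\pi))$.

Finally, $R_\alpha(\delta^0,\pi)/N\le CN^{-2/(p+2)}$. So there is a $c_0\in(0,1/2)$ such that the positive part in (8) is at least $r_k/2$ for all $k\le c_0N$. Thus
$$\Delta_\alpha(\pi)\ge c\sum_{k\le c_0N}k^{-4/(p+2)},$$
which has the stated order in each of the three cases. □

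**5.4. *Proof of Theorem 4.*** Let $\mathscr Z=\{1,2,\dots\}$ and $Q\{j\}=q_j=1/\{j(j+1)\}$. Let $\theta(j)=t_0+\varepsilon_jS_j$, where the $S_j$ are independent fair signs and $0<\varepsilon_j\le L/2$. Denote by $R^{(j)}(\beta)$ and $\Delta^{(j)}(\beta)$ the myopic regret and the excess regret in the problem with $Z\equiv j$ and discount factor $\beta$.

In that problem $H\le\ln2$, so (6) gives $R^{(j)}(\beta)\le C$. By Lemma A.1 and (12), $r_k\ge c\varepsilon_j^2$ whenever $k-1\le1/(4\sqrt A\,\varepsilon_j^2)$. Theorem 3 therefore gives
$$\liminf_{\beta\to1}\Delta^{(j)}(\beta)\ge c\varepsilon_j^2.\tag{15}$$

In the full problem the posterior is always a product, so $\delta^0$ runs the myopic rule separately in each stratum $\{Z=j\}$. The arrival times are independent of $\theta$ and of the successive scores and potential responses within the strata. If $n_{ji}$ is the time of the $i$th arrival in stratum $j$, then $E\alpha^{n_{ji}-1}=\omega_j\beta_j^{i-1}$, where
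$$\omega_j=\frac{q_j}{1-\alpha+\alpha q_j},\qquad\beta_j=\alpha\omega_j.$$
Compare $\delta^0$ with the policy that uses a $\beta_j$-optimal rule in stratum $j$. This gives
$$R_\alpha(\delta^0,\pi)=\sum_j\omega_jR^{(j)}(\beta_j),\qquad\Delta_\alpha(\pi)\ge\sum_j\omega_j\Delta^{(j)}(\beta_j).\tag{16}$$

For (i), take
$$\varepsilon_j=\min\big[L/2,\ \sup\{u:h(u)\ge j\ln2\}\big],$$
which is positive because $h$ is unbounded. At most $h(u)/\ln2$ indices have $\varepsilon_j>u$. Letting $\xi$ record their signs shows that $H(u)\le h(u)$. For $u\le L/2$, at least $h(u)/\ln2-1$ indices have $\varepsilon_j\ge u$. Hence
$$\sum_j\varepsilon_j^2=2\int_0^{L/2}u\,\#\{j:\varepsilon_j\ge u\}\,du=\infty.$$
As $\alpha\to1$, each $\omega_j$ and $\beta_j$ tends to 1. By (15), (16) and Fatou's lemma, $\Delta_\alpha(\pi)\to\infty$.

For (ii), take $\varepsilon_j=L/2$ for all $j$. The law of $\theta(\cdot)$ then has no atoms. Since $\omega_j\le\min(1,Nq_j)$, (16) gives $R_\alpha(\delta^0,\pi)\le C\sqrt N$.

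All strata now pose the same problem. So by (15) there is a $\beta_*\in(0,1)$ such that $\Delta^{(j)}(\beta)\ge c$ for all $j$ and all $\beta\ge\beta_*$. Since $1-\beta_j\le1/(Nq_j)$, we have $\omega_j\ge\beta_j\ge\beta_*$ whenever $j(j+1)\le(1-\beta_*)N$. By (16), $\liminf\Delta_\alpha(\pi)/\sqrt N>0$, and (ii) follows. □

## APPENDIX

**Learning a single sign.** The following is the usual two-point step in Assouad's method [see Tsybakov (2009), Chapter 2], for adaptively collected data.

LEMMA A.1. *Suppose that $\theta(z)=\theta^\circ(z)+S\phi(z)$, where $\phi$ is a fixed function and $S$ is a fair sign independent of the random function $\theta^\circ$. If $4\sqrt A\,n\int\phi^2\,dQ\le1$, then for every $z$,*
$$E\operatorname{Var}(\theta(z)\mid\mathscr F_n)\ge\phi(z)^2/2.$$

PROOF. Given $\theta^\circ$, the prior has two points, and every posterior variance of $\theta(z)$ is at most $\phi(z)^2$. Apply Lemma P2.1 and (11) to this prior, keeping the policy fixed. Since $\int\kappa\,dF\le\sqrt A$,
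$$I(S;\mathscr F_n\mid\theta^\circ)\le\sqrt A\,n\int\phi^2\,dQ\le1/4.$$
Let $M=E[S\mid\mathscr F_n,\theta^\circ]$. By Pinsker's inequality the left side is at least $EM^2/2$. Hence
$$E\operatorname{Var}(\theta(z)\mid\mathscr F_n)\ge E\operatorname{Var}(\theta(z)\mid\mathscr F_n,\theta^\circ)=\phi(z)^2(1-EM^2)\ge\phi(z)^2/2.\qquad\square$$

**Verification of (3) for Example 2.** Here constants may also depend on $s$, $d$ and $\varphi$.

Within one level $j$ the summands have disjoint supports. Omitting all levels $j\ge m$ therefore changes $\theta$ by at most $2^{-ms}L/2$. The remaining levels involve at most $2^{md}$ signs. This gives $H(\varepsilon)\le B\varepsilon^{-d/s}$.

Given $k$, let $j\ge0$ be the least integer with
$$4\sqrt A\,k\,\eta^22^{-j(2s+d)}\int\varphi^2\le1.$$
Then $2^j\le Ck^{1/(2s+d)}$. For each $l$, apply Lemma A.1 with $n=k-1$, $S=S_{jl}$ and $\phi(z)=\eta2^{-js}\varphi(2^jz-l)$. Integrating over the corresponding dyadic cube and summing over $l$, we get
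$$Ee_k^2\ge\tfrac12\eta^22^{-2js}\int\varphi^2\ge ck^{-2s/(2s+d)}.$$
This is the second half of (3). □
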